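# THE PRICE OF AN UNKNOWN NOISE DISTRIBUTION IN FUNCTION MINIMIZATION UNDER QUANTIZATION ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strongly convex function with bounded derivatives of orders $2,\dots,s$ is to be minimized, in fixed dimension, from $n$ values that are corrupted by i.i.d. noise and then rounded. We ask how much is lost by not knowing the noise distribution. The noise is assumed to satisfy an isoperimetric condition, which holds for log-concave laws and permits atoms. For each such law we find, up to logarithmic factors, the optimal error in locating the minimizer when the law is known. If this error is $n^{-(s-1)/\lambda}$ with $\lambda>4$, then a procedure that ignores the law attains $n^{-(s-1)/\lambda^*}$ up to logarithms, where $\lambda^*=\lambda+\min\{\lambda/2,\,2(s-2)/3\}$. No better exponent is possible uniformly over these laws. The best exponent that any admissible noise allows is $(s-1)/4$, and a purely atomic law attains it.

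*Keywords:* quantization, derivative-free optimization, minimax rates, adaptation, noisy bisection

## 1 Introduction

Noise in front of a quantizer makes it possible to resolve differences smaller than the quantization step. When the aim is to recover a signal, this relies on knowing the noise distribution (cf. [10]). Gerencsér and Vágó [7] observed that minimization is different. The mean measurement is a monotone function of the true value, so the minimizer can be found even when the distribution is unknown. Under regularity conditions they obtained the rate $n^{-1/3}$ for three times differentiable functions, using the SPSA method [12, 6].

Thus knowledge of the noise is not necessary. In this paper we ask whether it is *useful*, and by how much.

Take the quantization step to be $1$ and let $q(x)=\lfloor x+1/2\rfloor$. At time $k$ a point $\theta_k\in\mathbb R^p$ is chosen, using the past and possibly randomization, and we observe
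$$M_k=q(L(\theta_k)+e_k). \tag{1}$$
The $e_k$ are i.i.d. with law $F$. After at most $n$ measurements the procedure returns an estimate $\hat\theta$ of the minimizer $\theta^*$. Fix an integer $s\ge2$ and numbers $0<\alpha<B$ and $0<\kappa\le1$.

**Condition 1.** $L\in C^s(\mathbb R^p)$, $\alpha I\le\nabla^2L\le BI$, $\|D^jL\|\le B$ for $3\le j\le s$, and $|\theta^*|\le1$. The class of these functions is denoted by $\mathcal L$. The value $L(\theta^*)$ is unrestricted.

**Condition 2.** For all real $t$,
$$P(t\le e<t+1)\ \ge\ \kappa\min\{P(e\ge t),\,P(e<t+1)\}.$$

Every law on $[-1/2,1/2)$ satisfies Condition 2 with $\kappa=1$. Every log-concave law satisfies it with some $\kappa$, by monotonicity of its two hazard rates. So does every bounded law whose support has no gap of length $1$ or more, by compactness. No density is required.

We show that, up to logarithms, knowledge of $F$ is worth nothing for $s=2$, while for $s\ge3$ it can be worth a power of $n$. For $s=3$ the answer reads as follows. Over the laws that allow the rate $n^{-a}$ when they are known, where $0<a<1/2$, the optimal rate without this knowledge is $n^{-3a/(3+a)}$. For instance, $n^{-1/3}$ becomes $n^{-3/10}$.

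Throughout, $c$ and $C$ denote positive constants depending only on $p,s,\alpha,B,\kappa$, unless stated otherwise, and $\ell=\log n$.

## 2 The chord method

Without quantization and with Gaussian noise the optimal error is $n^{-(s-1)/(2s)}$. See Fabian [5], Polyak and Tsybakov [11], and, for the dependence on dimension, [1, 15]. Methods that only compare function values have been studied under a power-type margin [8] and under a smooth unknown link [3]. These works do not give the rate belonging to an individual, possibly singular, noise law.

The closest analogue of our question concerns unquantized location estimation. Compton and Valiant [4] showed that ignorance of the density costs only logarithms for centered mixtures of symmetric log-concave laws, but can cost a power of $n$ for symmetric unimodal laws. Wang and Gao [14] removed the logarithms in the symmetric log-concave case. We know of no such results for the model (1).

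Several of our tools are borrowed. Coordinate descent with a comparison-based line search is from [8]. For noisy bisection see [9], and for testing many random candidates at varying precision compare [2]. The arcsine transformation and Richardson extrapolation (cf. [5]) are classical. Hiding informative features at random positions is also the idea of the lower bound in [4].

We first replace the mean measurement used in [7] by a variance-stabilized version. Let $P_y$ be the law of $q(y+e)$, and put $S_j(y)=P(q(y+e)\ge j)$ and $\phi(u)=\frac2\pi\arcsin\sqrt u$. Define the *link*
$$\mu(y)=\sum_{j\in\mathbb Z}\big[\phi(S_j(y))-1_{\{j\le0\}}\big]. \tag{2}$$
With the identity in place of $\phi$ this would be $Eq(y+e)$. Given independent samples from $P_y$, let $\hat\mu$ be (2) with the empirical frequencies $\hat S_j$ in place of $S_j(y)$. Write $H^2(P,P')=\sum_j(\sqrt{p_j}-\sqrt{p'_j})^2$.

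**Lemma 1.** *Assume Condition 2.*

*(a) The function $\mu$ is finite, nondecreasing and right-continuous, and $\mu(y+1)=\mu(y)+1$. Hence $\nu(a,b]=\mu(b)-\mu(a)$ defines a periodic measure with mass $1$ per period.*

*(b) Let $\gamma\ge1$, $n\ge n_0(\kappa,\gamma)$ and $0<\eta\le1$. With $m=\lceil\eta^{-2}\ell^4\rceil\le n$ samples, $P(|\hat\mu-\mu(y)|>\eta)\le n^{-\gamma-2}$.*

*(c) $H(P_y,P_{y'})\le C|\mu(y)-\mu(y')|$.*

*(d) Conversely, every periodic measure $\nu$ with mass $1$ per period arises from a law on $[-1/2,1/2)$. For this law and $0\le y<1$ we have $\mu(y)=\nu(0,y]$, and $P_y$ is Bernoulli with parameter $\sin^2(\pi\mu(y)/2)$.*

*Proof.* Put $p_j=S_j-S_{j+1}$. Condition 2 says that
$$p_j\ge\kappa\min\{S_j,\,1-S_{j+1}\}. \tag{3}$$
Let $j_0$ be the largest $j$ with $S_j\ge1/2$. By (3), $S_{j_0+1+i}$ and $1-S_{j_0-i}$ are at most $e^{-\kappa i}$ for $i\ge0$. Since $\phi(u)\le\sqrt u$ and $1-\phi(u)=\phi(1-u)$, the series (2) converges geometrically. The rest of (a) follows termwise.

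For (b), let $T$ be a large multiple of $\ell$, depending on $\kappa$ and $\gamma$. Outside an event of probability $n^{-\gamma-3}$ all samples lie within $T$ of $j_0$. The terms with $|j-j_0|>T$ then contribute at most $1/n$ to the error. The Kullback–Leibler divergence between Bernoulli laws with parameters $u,u'$ is at least
$$H^2=4\sin^2\big(\tfrac\pi4(\phi(u)-\phi(u'))\big)\ge(\phi(u)-\phi(u'))^2.$$
Chernoff's bound therefore gives $P(|\phi(\hat S_j)-\phi(S_j)|\ge x)\le2e^{-mx^2}$. Take $x^2=(\gamma+4)\ell/m$. The total error is at most $(2T+1)x+1/n$, which is below $\eta$ for large $n$.

For (c), write $S_j(y)=\sin^2\psi_j$ and $S_j(y')=\sin^2\psi'_j$ with angles in $[0,\pi/2]$, and put $\delta_j=|\psi_j-\psi_j'|$. By monotonicity, $\sum\delta_j=\frac\pi2|\mu(y)-\mu(y')|$. Taylor's formula gives
$$|S_j(y)-S_j(y')|\le2\sqrt{S_j(1-S_j)}\,\delta_j+\delta_j^2 .$$
By (3), both $S_j(1-S_j)$ and $S_{j+1}(1-S_{j+1})$ are at most $p_j/\kappa$. With $\Delta_j=\delta_j+\delta_{j+1}$ we get $|p_j-p'_j|\le2\sqrt{p_j/\kappa}\,\Delta_j+\Delta_j^2$. For $x_j=|\sqrt{p_j}-\sqrt{p'_j}|$ we also have $|p_j-p_j'|\ge x_j\max\{x_j,\sqrt{p_j}\}$. Hence $x_j\le(1+2/\sqrt\kappa)\Delta_j$, and summation proves (c).

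For (d), take $e=1/2-X$, where $X\in(0,1]$ has distribution function $\sin^2(\frac\pi2\nu(0,y])$. Then $q(y+e)=1_{\{X\le y\}}$ for $0\le y<1$. ∎

We now describe the procedure. Its idea is that a horizontal chord of the graph of $L$ stays horizontal after composition with $\mu$, and that the midpoints of such chords can be extrapolated to the minimizer. A chord can be located precisely only at a level where $\mu$ is steep. Such levels have to be searched for.

Put $\bar n=n/\ell^9$. *Dyadic* numbers are $1,1/2,1/4,\dots$. Let $\mathcal E$ be the set of dyadic $\eta$ with $\eta^{-2}\le\bar n$, and let $\eta_0$ be its smallest element. A *reading* with tolerance $\eta$ is the estimate of Lemma 1(b), computed from fresh measurements at one point. It is *correct* if its error is at most $\eta$. Set
$$\rho=\sqrt{B/\alpha},\qquad d=\lfloor s/2\rfloor,\qquad C_0=4/\sqrt\alpha,\qquad \Lambda=\rho\max\{40,\,2C_0,\,1/\alpha\}.$$

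**Line search at a dyadic scale $r$.** Let $f(t)=L(x+tv)$, where $v$ is a coordinate vector. Let $t^*$ be the minimizer of $f$, and let $\hat g(t)$ denote a reading of $g(t)=\mu(f(t))$. Put $\varepsilon=r^{s-1}$ and $R_j=\Lambda^jr$. Steps 2 and 3 are carried out for $j=1,\dots,d$.

1. *Localization.* Start with $t_0=0$ and $R=2\rho$, and let $G=\lceil4\rho\rceil$. While $R>C_0r$, read $g$ with tolerance $\eta_0$ at the points $t_0+iR/G$, $|i|\le G$, move $t_0$ to a point with the smallest reading, and halve $R$.

2. *Targets.* Read $u^-=\hat g(t_0+2R_j)$ and $u^+=\hat g(t_0+3R_j)$ with tolerance $\eta_0$. If $u^-<u^+$, then for each $\eta\in\mathcal E$ draw $\lfloor\bar n\eta^2\rfloor$ independent uniform points $u\in[u^-,u^+]$. Each pair $(u,\eta)$ is a *target*.

3. *Chords.* For each target use readings with tolerance $\eta$ to bisect $[t_0,t_0+5\rho R_j]$. The midpoint replaces the end farther from $t_0$ if its reading is at least $u$, and the nearer end otherwise. Stop when the length is at most $\varepsilon$, and call the nearer end $b$. Obtain $a$ from $[t_0-5\rho R_j,t_0]$ in the same way. *Accept* the chord $(a,b)$ if $b-a\ge R_j/2$ and
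$$\hat g(a-2\varepsilon)>\hat g(b-2\varepsilon)+2\eta,\qquad \hat g(b+2\varepsilon)>\hat g(a+2\varepsilon)+2\eta. \tag{4}$$

4. *Extrapolation.* The search fails if some $j$ has no accepted chord. Otherwise take one for each $j$, with midpoint $m_j$ and half-length $w_j$. Return the value $\hat t$ at $0$ of the polynomial of degree less than $d$ through the points $(w_j^2,m_j)$.

**Descent at scale $r$.** Start from $x=0$. In each round run the line search in all $p$ coordinate directions, and let $\tau$ be the largest $|\hat t|$. If $\tau\le4\rho C_1\varepsilon$, return $x$. Otherwise move $x$ by $\hat t$ in a direction attaining $\tau$. The descent fails if a line search fails or if $C_2\ell$ rounds do not suffice. The constants $C_1,C_2$ are fixed in the proofs below and do not depend on $\kappa$.

The *chord method* runs the descent at every dyadic $r\ge1/n$. It takes the point returned at the smallest successful scale, or $0$ if there is none, and projects it on the unit ball.

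For each $\eta$, Step 3 uses $O(\bar n\eta^2\ell)$ readings of $O(\eta^{-2}\ell^4)$ measurements each. So a line search costs $O(\bar n\ell^6)$ measurements, and the whole method costs $O(\bar n\ell^8)$. This is at most $n$ for large $n$. The method uses no information about $F$.

## 3 The main results

For dyadic $r$, a *window* is any interval $J=(y,y+r^2]$. Divide it into $N=r^{2-s}$ half-open *cells* $I$ of length $r^s$, and define
$$K(J)=\frac1{\max_I\nu(I)^2},\qquad U(J)=\frac{\nu(J)}{\sum_I\nu(I)^3}.$$
Both are infinite if $\nu(J)=0$. Let $K_F(r)$ and $U_F(r)$ be their suprema over all windows. Thus $1/K(J)$ is the largest value of $\nu(I)^2$, whereas $1/U(J)$ is its mean when the cell is drawn according to $\nu$. We have
$$r^{-4}\le K_F(r)\le U_F(r)\le K_F(r)\,\min\{K_F(r)^{1/2},\ r^{-2(s-2)/3}\}. \tag{5}$$
The first inequality holds because some window has mass at most $r^2$, and the second because a mean is at most a maximum. For the last one, note that $\sum\nu(I)^3$ is at least $K(J)^{-3/2}$ and at least $\nu(J)^3/N^2$. Combine the first bound with $\nu(J)\le1$, and then take the geometric mean of the two bounds with weights $2/3$ and $1/3$.

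In the theorems $\gamma\ge1$ is arbitrary, and $n_0$ depends on $p,s,\alpha,B,\kappa,\gamma$.

**Theorem 1 (known noise).** *Let $F$ satisfy Condition 2 and let $r$ be dyadic.*

*(i) If $n\le cK_F(r)$, then for every procedure there is an $L\in\mathcal L$ with $P(|\hat\theta-\theta^*|\ge cr^{s-1})\ge1/4$.*

*(ii) If $n\ge n_0$ and $n\ge K_F(r)\log^{12}n$, then a procedure that knows $F$ achieves $P(|\hat\theta-\theta^*|>Cr^{s-1})\le n^{-\gamma}$ for all $L\in\mathcal L$.*

**Theorem 2 (unknown noise).** *Let $F$ satisfy Condition 2 and let $r$ be dyadic. If $n\ge n_0$ and $n\ge U_F(r)\log^{12}n$, then the chord method achieves $P(|\hat\theta-\theta^*|>Cr^{s-1})\le n^{-\gamma}$ for all $L\in\mathcal L$.*

The estimates are bounded, $r\ge n^{-1/4}$ by (5), and $\gamma$ is arbitrary. Hence the upper bounds also hold in every $L_q$-norm with $q<\infty$.

For $\lambda>4$ put $\varrho=2^{2-\lambda/2}$ and fix $A\ge16(1-\varrho)^{-2}$. Let $\mathcal F_\lambda$ be the set of laws that satisfy Condition 2 and have $K_F(r)\le Ar^{-\lambda}$ for all dyadic $r$. By Theorem 1 these are, up to constants and logarithms, the laws that allow the rate $n^{-(s-1)/\lambda}$. Define
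$$\mathcal R_n^{\rm known}=\sup_{F\in\mathcal F_\lambda}\inf_{\hat\theta}\sup_{L\in\mathcal L}E|\hat\theta-\theta^*|,\qquad \mathcal R_n^{\rm unknown}=\inf_{\hat\theta}\sup_{F\in\mathcal F_\lambda}\sup_{L\in\mathcal L}E|\hat\theta-\theta^*|,$$
where the infima are over procedures with $n$ measurements.

**Theorem 3 (the price of ignorance).** *Let $\lambda>4$ and $\lambda^*=\lambda+\min\{\lambda/2,\ 2(s-2)/3\}$. For large $n$, with constants depending also on $\lambda$ and $A$,*
$$c\,n^{-(s-1)/\lambda}\le\mathcal R_n^{\rm known}\le C\,(n/\log^{12}n)^{-(s-1)/\lambda},$$
$$c\,n^{-(s-1)/\lambda^*}\le\mathcal R_n^{\rm unknown}\le C\,(n/\log^{12}n)^{-(s-1)/\lambda^*}.$$

We start with the upper bounds. The first lemma shows that an answer of the line search can be trusted at every scale.

**Lemma 2.** *If all readings of a line search are correct and it does not fail, then $|\hat t-t^*|\le C_1\varepsilon$, where $C_1=C_1(s,\alpha,B)$.*

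*Proof.* Consider
$$\Gamma(m,w)=\frac12\int_{-1}^1f'(m+zw)\,dz=\frac{f(m+w)-f(m-w)}{2w}.$$
This function is $C^{s-1}$ and even in $w$. We have $\partial_m\Gamma\ge\alpha$, and the partial derivatives of orders $1,\dots,s-1$ are bounded by $B$. By the implicit function theorem its zero $m(w)$ is an even $C^{s-1}$ function whose derivatives of these orders are bounded by $C$. Also $m(0)=t^*$. Therefore
$$m(w)=Q(w^2)+O(|w|^{s-1}),\qquad \deg Q<d,\qquad Q(0)=t^*.$$

Since $\mu$ is monotone, (4) implies $\Gamma(m_j-2\varepsilon,w_j)<0<\Gamma(m_j+2\varepsilon,w_j)$. Hence $|m_j-m(w_j)|<2\varepsilon$. Moreover $R_j/4\le w_j\le5\rho R_j$, so $|m_j-Q(w_j^2)|\le C\varepsilon$ and $w_{j+1}\ge2w_j$. The Lagrange weights $\prod_{i\ne j}w_i^2/(w_i^2-w_j^2)$ are then at most $(4/3)^d$ in absolute value, and the claim follows. ∎

**Lemma 3.** *Let $n\ge n_0$, $n\ge U_F(r)\ell^{12}$ and $|t^*|\le2\rho$. The probability that all readings of the line search at scale $r$ are correct and that it nevertheless fails is at most $d\,e^{-c\ell^2}$.*

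*Proof.* Write $K=K_F(r)$ and $U=U_F(r)$. We have $\bar n\ge U\ell^3$ and $\eta_0^2\le4/\bar n$. In particular,
$$8\eta_0\le K^{-1/2}. \tag{6}$$
We argue on the event that the readings are correct.

*Localization.* Suppose that $|t_0-t^*|\le R$ and $R>C_0r$. The grid point $t'$ nearest to $t^*$ satisfies $f(t')-f(t^*)\le\alpha R^2/128$. If $f(t)\ge f(t')+r^2$, then $g(t)-g(t')\ge K^{-1/2}>2\eta_0$, so $t$ is not selected. The selected point $t$ thus satisfies
$$\tfrac\alpha2(t-t^*)^2\le\alpha R^2/128+r^2\le\alpha R^2/8,$$
that is, $|t-t^*|\le R/2$. By induction, Step 1 ends with $|t_0-t^*|\le C_0r$.

Fix $j$ and let $W=(f(t_0+2R_j),f(t_0+3R_j)]$. Its length lies between $\alpha R_j^2\ge2r^2$ and $4BR_j^2\le Cr^2$. Call a target $(u,\eta)$ *good* if there is an interval $I=(y,y']\subset W$ of length $r^s$ with
$$\nu(I)\ge8\eta,\qquad \mu(y)+2\eta\le u\le\mu(y')-2\eta. \tag{7}$$

*A good target gives an accepted chord.* Write $f^{-1}[y,y']=[a^-,a^+]\cup[b^-,b^+]$ with $a^+<t^*<b^-$. The right interval lies at distance between $R_j$ and $4R_j$ from $t^*$. Since $\alpha\le f''\le B$, the left one lies at distance between $R_j/\rho$ and $4\rho R_j$. By the choice of $\Lambda$, the two intervals lie on opposite sides of $t_0$, inside the initial brackets of Step 3. On both we have $|f'|\ge\alpha R_j/\rho\ge r$, so both have length at most $\varepsilon$.

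By (7), a reading at least $u$ implies $f>y$, and a reading below $u$ implies $f<y'$. In the right bisection the farther end therefore stays at or above $b^-$, and the nearer end stays at or below $b^+$. So $b$ is within $2\varepsilon$ of both $b^-$ and $b^+$. Likewise $a$ is within $2\varepsilon$ of both $a^-$ and $a^+$. As $R_j/\rho\ge40\varepsilon$, it follows that $b-a\ge R_j/2$ and
$$f(a-2\varepsilon),\ f(b+2\varepsilon)\ge y',\qquad f(a+2\varepsilon),\ f(b-2\varepsilon)\le y .$$
The two differences of $g$ tested in (4) are thus at least $\nu(I)\ge8\eta$, and the chord is accepted.

*A good target is drawn.* The interval $W$ is a union of at most $C$ windows, which may overlap. One of them, $J$, has $\nu(J)\ge c\,\nu(W)$. Its cells satisfy $\sum\nu(I)^3\ge\nu(J)/U$. The cells with $\nu(I)<8\eta_0$ contribute at most $64\eta_0^2\nu(J)\le\nu(J)/(2U)$ to this sum. Group the remaining cells according to the $\eta\in\mathcal E$ for which $8\eta\le\nu(I)<16\eta$. Since $|\mathcal E|\le\ell$, some group has total mass at least $c\,\nu(J)/(\eta^2U\ell)$.

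For the cells of this group, the values of $u$ allowed by (7) form disjoint intervals of length at least $\nu(I)/2$. They lie in $[u^-,u^+]$, whose length is at most $\nu(W)+2\eta_0\le2\nu(W)$. Given the past, each target with this $\eta$ is therefore good with probability at least $c/(\eta^2U\ell)$. There are at least $\bar n\eta^2/2$ such targets, drawn independently. The probability that none is good is at most $\exp(-c\bar n/(U\ell))\le e^{-c\ell^2}$. Summing over $j$ completes the proof. ∎

*Proof of Theorem 2.* By Lemma 1(b), all readings are correct with probability at least $1-n^{-\gamma-1}$. Work on this event and consider the descent at any scale, with $\delta=C_1\varepsilon$.

In a round where no line search fails, Lemma 2 gives $|\nabla L(x)|\le\sqrt p\,B(\tau+\delta)$. If the descent stops, then $|x-\theta^*|\le|\nabla L(x)|/\alpha\le C\varepsilon$. If it does not stop, then $\delta<\tau/(4\rho)$, and the move decreases $L$ by at least
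$$\tfrac\alpha2(3\tau/4)^2-\tfrac B2\delta^2\ge\alpha\tau^2/4 .$$
On the other hand, $L(x)-L(\theta^*)\le|\nabla L(x)|^2/(2\alpha)\le pB^2\tau^2/\alpha$. So each move multiplies $L(x)-L(\theta^*)$ by at most $1-\alpha^2/(4pB^2)$. This quantity is at most $B/2$ initially, and it is at least $\alpha\tau^2/4\ge cn^{2-2s}$ whenever a move is made. Hence $C_2\ell$ rounds suffice for a suitable $C_2(p,s,\alpha,B)$. Since $L(x)\le L(0)$ throughout, both $x$ and the line minimizers lie within $\rho$ of $\theta^*$. Thus $|t^*|\le2\rho$ in every line search.

The scale $r$ of the theorem is among those tried, by (5). By Lemma 3 its descent succeeds, except with an additional probability $C\ell e^{-c\ell^2}$. The smallest successful scale is then at most $r$, and the error is at most $Cr^{s-1}$. ∎

*Proof of Theorem 1(ii).* Run the descent at the scale $r$ only, with different targets. In each window $(ir^2,(i+1)r^2]$, $i\in\mathbb Z$, choose a heaviest cell $(y,y']$ and put $u=(\mu(y)+\mu(y'))/2$. In Step 2 use the pairs $(u,\eta_0)$ with $u\in[u^-,u^+]$, but at most $\ell$ of them.

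Inequality (6) still holds. So when the readings are correct, localization succeeds, and only windows that meet $W$ supply targets. There are at most $C$ of these. At least one lies inside $W$, and its target belongs to $[u^-,u^+]$ and is good. The rest of the proof is unchanged. ∎

For the lower bounds we use the method of two hypotheses (cf. [13], Chapter 2). If two priors on $(L,F)$ give minimizers at distance at least $2\delta$, and the laws of the data have total variation distance at most $1/2$, then under one of the priors the error is at least $\delta$ with probability at least $1/4$.

**Lemma 4.** *For dyadic $r$ and any interval $Z$ of length $r^2/2$ there are $L_0,L_1\in\mathcal L$ with the following properties. Their minimizers are at least $cr^{s-1}$ apart, $|L_0-L_1|\le r^s$, and wherever they differ both take values in $Z$.*

*Proof.* Let $y_0$ be the midpoint of $Z$. Let $\chi$ be smooth and supported in the unit ball, with $|\chi|\le1$ and $\nabla\chi(0)\ne0$. Put
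$$L_0(\theta)=y_0+\tfrac14(\alpha+B)|\theta|^2,\qquad L_1(\theta)=L_0(\theta)+c_1r^s\chi\big(\theta/(c_2r)\big).$$
Choose $c_2$ with $(\alpha+B)c_2^2/4\le1/10$. The derivatives of the bump of orders $1,\dots,s$ are $O(c_1)$ uniformly in $r$, so $L_1\in\mathcal L$ for a small enough $c_1\le1/10$. On the support of the bump both functions are within $r^2/5$ of $y_0$. Finally, $|\nabla L_1(0)|\ge cr^{s-1}$ and $\nabla^2L_1\le BI$ separate the minimizers. ∎

*Proof of Theorem 1(i).* Choose a window $J$ with $K(J)\ge n/(2c)$, and apply Lemma 4 with $Z\subset J$. The interval between $L_0(\theta)$ and $L_1(\theta)$ is covered by two cells. By Lemma 1(c), the laws of a measurement satisfy $H^2\le C/K(J)$ at every $\theta$. By successive conditioning, the Hellinger affinity of the laws of all the data is at least $1-Cn/K(J)$. Their total variation distance is thus at most $C\sqrt{n/K(J)}$, which is at most $1/2$ if $c$ is small. ∎

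*Proof of Theorem 3.* The upper bounds follow from Theorems 1(ii) and 2, since (5) gives $U_F(r)\le A^{3/2}r^{-\lambda^*}$ on $\mathcal F_\lambda$. For the lower bounds we specify noise laws through Lemma 1(d). They all satisfy Condition 2.

*Known noise.* For $l\ge0$ put $t_l=4^{-l}/2$. Let $\omega_l$ be the measure with an atom of mass $t_l$ at each multiple of $t_l$, and let
$$\omega=\sum_{l\ge0}\pi_l\,\omega_l,\qquad \pi_l=(1-\varrho)\varrho^l. \tag{8}$$
For $r=2^{-i}$, every window contains an atom of mass at least $\pi_it_i=(1-\varrho)r^{\lambda/2}/2$. The window $(0,r^2]$ has total mass $r^2\sum_{l\ge i}\pi_l=r^{\lambda/2}$. So the corresponding law belongs to $\mathcal F_\lambda$ and has $K_F(r)\ge r^{-\lambda}$. Theorem 1(i) gives the first lower bound.

*Unknown noise: the construction.* Fix $r=2^{-i}$ with $i\ge1$, and put
$$b=r^{\lambda/2},\qquad D=\big\lfloor\min\{N^{2/3},\,1/(4b)\}\big\rfloor\ge1,\qquad Z=(\tfrac12,\tfrac12+t_i].$$
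Define a periodic reference measure $\nu^0$ as follows. On $Z$ it is uniform, with total mass $Db\le1/4$. On $(0,1]\setminus Z$ it equals $\omega/2$, plus an atom at $1$ that brings the total mass to $1$. Its link $\mu^0$ takes values in $[1/4,1/2]$ on $Z$.

Call the intervals $(jt_l,(j+1)t_l]$ the *zones* of level $l$. For $l\ge i$, split each zone of level $l$ in $Z$ into $D$ equal half-open blocks. Choose one block in each zone, uniformly and independently, and move its $\nu^0$-mass $4^{i-l}b$ to its right end. Call the resulting measure on $Z$ $\nu_l$. Define a random periodic measure by
$$\nu=\sum_{l\ge i}\pi_{l-i}\,\nu_l\ \text{ on }Z,\qquad \nu=\nu^0\ \text{ on }(0,1]\setminus Z .$$

Every realization gives a law in $\mathcal F_\lambda$. Indeed, a window of length $4^{-l}$ contains a zone of level $l$. If this zone lies in $Z+\mathbb Z$, it contains an atom of mass at least $\pi_{l-i}4^{i-l}b=(1-\varrho)2^{-l\lambda/2}$. Otherwise its right end lies outside $Z+\mathbb Z$ and carries mass at least $\pi_lt_l/2=(1-\varrho)2^{-l\lambda/2}/4$.

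The link $\mu$ of $\nu$ equals $\mu^0$ outside $Z+\mathbb Z$, and it also takes values in $[1/4,1/2]$ on $Z$. The distribution functions of $\nu_l$ and $\nu^0$ on $Z$ differ only on the chosen blocks, and by at most $b$. A given point lies in a chosen block of level $l$ with probability $1/D$. By Jensen's inequality,
$$E_\nu\big(\mu(y)-\mu^0(y)\big)^2\le b^2/D\qquad\text{for every }y. \tag{9}$$

*Unknown noise: the information bound.* Take $L_0,L_1$ from Lemma 4 for this $Z$, and fix a procedure. For $a=0,1$, let $P_a^0$ and $P_a^\nu$ be the laws of the data for the function $L_a$ under the reference noise and under $\nu$. Wherever two of the measurement laws to be compared differ, they are, up to a common shift, Bernoulli laws with parameters in $[\sin^2(\pi/8),1/2]$. Their Kullback–Leibler divergence is then at most $C$ times the squared difference of the link values.

The slope of $\mu^0$ on $Z$ is $2Db/r^2$, and $D^3\le N^2$. The chain rule for the divergence gives
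$$\mathrm{KL}(P_0^0\,\|\,P_1^0)\le Cn(Db/N)^2\le Cnb^2/D .$$
Under $P_a^0$ the query points do not depend on $\nu$. So the chain rule and (9) give
$$E_\nu\,\mathrm{KL}(P_a^0\,\|\,P_a^\nu)\le Cnb^2/D .$$
By Pinsker's inequality, Jensen's inequality and the triangle inequality, the mixtures $E_\nu P_0^\nu$ and $E_\nu P_1^\nu$ have total variation distance at most $C\sqrt{nb^2/D}$.

Finally, $D/b^2\ge r^{-\lambda^*}/8$. The distance is therefore at most $1/2$ when $n\le cr^{-\lambda^*}$. Taking the largest such $r$, we obtain $\mathcal R_n^{\rm unknown}\ge cr^{s-1}\ge cn^{-(s-1)/\lambda^*}$. ∎

## 4 Choosing the noise

The question of which noise intensity is best was raised in [7]. Our theorems show that the shape of the law matters more than its intensity.

For Gaussian noise of any fixed positive variance, $\mu'(y)=\sum_j\phi'(S_j(y))S_j'(y)$ is continuous, positive and periodic. Hence $K_F(r)$ and $U_F(r)$ are both of order $r^{-2s}$. The optimal exponent is the classical $(s-1)/(2s)$, and tuning the variance cannot change it. For $s\ge3$ other laws do better.

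**Corollary 1.** *For every law satisfying Condition 2 and every procedure, $\sup_{L\in\mathcal L}E|\hat\theta-\theta^*|\ge cn^{-(s-1)/4}$. There is a purely atomic law on $[-1/2,1/2)$ for which the chord method achieves, for large $n$,*
$$\sup_{L\in\mathcal L}E|\hat\theta-\theta^*|\le C(n/\log^{17}n)^{-(s-1)/4}.$$

*Proof.* The lower bound follows from Theorem 1(i) and (5). For the upper bound, use (8) with the weights $\pi_l=1/((l+1)(l+2))$. Let $r=2^{-i}$, and let $m$ be the largest cell mass in a window $J$. Then $m\ge\pi_ir^2/2$. The levels $l<i$ charge at most one point of $J$, so $\omega(J)\le m+r^2/(i+1)$. Hence $U(J)\le\omega(J)/m^3\le C(i+2)^5r^{-4}$, and Theorem 2 applies. ∎

For $s=3$ this replaces $n^{-1/3}$ by $n^{-1/2}$, up to logarithms. For $s\ge4$ it is faster than the parametric rate, although the noise is i.i.d., unobserved and unknown to the procedure.

Atoms do not always help. Let $e=aX$, where $P(X\ge j)=\zeta^j$ for $j\ge0$, $0<\zeta<1$, and $a\in(0,1)$ is badly approximable. Condition 2 holds with $\kappa=1-\zeta$. Modulo $1$, the measure $\nu$ consists of atoms at the points $1/2-aj$, with masses $\phi(\zeta^j)-\phi(\zeta^{j+1})$.

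By the three-distance theorem, the first $m$ of these points leave gaps of at most $C/m$. So every window contains an atom with $j\le Cr^{-2}$. By the pigeonhole principle, some window misses the first $r^{-2}-1$ atoms. Together with (5) this gives
$$e^{c/r^2}\le K_F(r)\le U_F(r)\le e^{C/r^2}\qquad(r\le1/2),$$
with constants depending on $a$ and $\zeta$. The optimal error is therefore of exact order $(\log n)^{-(s-1)/2}$, whether or not the law is known.

## 5 Conclusion

Under Conditions 1 and 2, the cost of minimization through a quantizer is governed by how the noise, taken modulo the quantization step, concentrates at the two scales $r^2$ and $r^s$. A procedure that knows the law can go directly to the steepest level of the link, while one that does not has to search for it. For accuracy $\varepsilon$ the search multiplies the number of measurements by at most $\varepsilon^{-2(s-2)/(3(s-1))}$, up to logarithms, and Theorem 3 shows that this factor can be necessary.

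The bound of Theorem 2 is shown to be optimal over the classes $\mathcal F_\lambda$. We do not claim that it is optimal for each single law. The logarithmic factors, the dependence on the dimension, and laws that violate Condition 2 remain to be studied.
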